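# On anti-concentration in the Hardware Efficient Ansatz: a one-gate proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hardware Efficient Ansatz (HEA) is a standard circuit for variational algorithms and quantum machine learning. The main theorem of Leone, Oliviero, Cincio and Cerezo states that, for a shallow HEA with an area-law input, the difference of the loss at two separated points anti-concentrates. Their argument splits the displacement into single-angle steps, treats the covariances of the steps by Weingarten calculus, and imports a gradient bound of Cerezo et al. We give a short, self-contained proof that needs none of these ingredients. We condition on all gates but one, complete a square, and apply one counting estimate twice, once to the state and once to the observable. The result is an explicit bound for every depth, input state and observable. We also spell out the nondegeneracy conventions on which the theorem depends.

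## 1 Introduction

A parametrized quantum circuit can be trained only if changing its parameters changes the loss by a measurable amount. Deep random circuits fail this test, because their landscapes are exponentially flat [2]. For the one-dimensional HEA [3] at logarithmic depth, Leone, Oliviero, Cincio and Cerezo [1] showed that the outcome is decided by the input state. A volume law of entanglement flattens the landscape. An area law makes loss differences anti-concentrate.

The first statement follows from Hölder's inequality. The second, Theorem 2 of Ref. [1], is the main result of that work and the subject of this one. Its proof faces two difficulties. The effects of different displaced angles might cancel, and the information in the input might be spread over a whole light cone.

We handle both by looking at a single displaced gate. Completing a square shows that no change in the other gates can cancel its effect. It then remains to bring the state and the observable to that gate. This costs a factor of 5 per qubit of the two light cones, because 3 of the 15 non-identity two-qubit Pauli operators are trivial on a prescribed qubit. The only Haar average we use is Schur orthogonality for one two-qubit gate.

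## 2 Framework

### 2.1 The loss function

Let $\psi$ be an $n$-qubit density matrix, pure or mixed. Let $O=c_0\mathbb 1+\sum_i c_iP_i$, where the $P_i$ are distinct non-identity Pauli strings and the coefficients are real. We study

$$f(\theta)=\operatorname{Tr}[U(\theta)\,\psi\,U(\theta)^\dagger O].$$

### 2.2 The ansatz

The HEA $U(\theta)$ consists of $D$ brickwork layers of two-qubit gates on a chain or ring, and every qubit meets at least one gate. The gates come from a finite list of parametrized gates that does not depend on $n$. Each is a product of unparametrized unitaries and rotations $e^{-i\theta_\nu H_\nu}$, where $H_\nu$ is a non-identity Pauli operator.

The angles are independent and uniform on fixed intervals. The unparametrized factors may be deterministic or independently random, and all averages include them. A random gate $G$ is a *2-design* if $\mathbb E[G^{\otimes2}\otimes\bar G^{\otimes2}]$ takes its Haar value. In that case $G^\dagger$ is a 2-design, and so is the product of $G$ with a fixed unitary.

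**Definition 1 (Light cones).** Start with the two qubits of a gate $V$. Run through the earlier gates in reverse order, adding the qubits of each gate that meets the current set. The result is the *backward light cone* $\Lambda_V$. Running forward through the later gates gives the *forward light cone* $\mathcal L_V$. We write

$$C_V=\sum_{i:\ \operatorname{supp}P_i\subseteq\mathcal L_V}c_i^2 .$$

Each of the $D-1$ layers not containing $V$ adds at most two qubits to one of the cones. Hence

$$(|\Lambda_V|-2)+(|\mathcal L_V|-2)\le 2D-2. \tag{1}$$

## 3 Trainability of the HEA

### 3.1 Review of earlier work

Cerezo et al. [4] bounded the variance of one partial derivative of a shallow HEA from below, in terms of the marginals of the input. Uvarov and Biamonte [5] obtained a bound for the all-zero input by following Pauli strings through the circuit. Other lower bounds use random walks [6], paths of gates [7], or a reduction to Clifford circuits [8]. These results concern the loss at one point or a single derivative, rather than a prescribed displacement of many angles. Arrasmith et al. [9] treat such displacements, but bound the variance from above.

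Ref. [1] contains the only proof of the anti-concentration theorem that we know of. It changes one angle at a time, argues in its Lemma 3 that the increments are uncorrelated, and bounds each increment using Ref. [4]. For finite steps the increments can in fact be correlated (Sec. 5.2.1). Our proof does not use them.

Several of our ingredients are known. Tracking squared Pauli coefficients is standard for random circuits [10]. Our Lemma 1 is the usual recursion for average purities [11] with one term dropped. The decoupling of distinct Pauli strings appears in Refs. [5, 8]. Single-gate conditional variances were used by Miao and Barthel [12], and the correlation between shifted evaluations of the loss was studied by Li et al. [13]. What we add is the completed square that eliminates all other displaced gates, together with the symmetric treatment of state and observable that replaces Ref. [4].

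### 3.2 Which displacements count

Theorem 2 of Ref. [1] is printed for an arbitrary displacement $\theta\mapsto\theta+s$ of inverse-polynomial length. Read literally it has degenerate exceptions, which its proof excludes through the following conventions.

**Definition 2 (Flanked displacement).** A displacement $s$ is *flanked in the gate $V$* if the part $B$ of $V$ before its first displaced rotation, and the part $A$ after its last one, are 2-designs. Then

$$V(\theta)=AWB,\qquad V(\theta+s)=AW'B,$$

with $A$, $B$ and $(W,W')$ independent. We call $s$ *flanked* if this holds in every gate that it displaces.

Ref. [1] assumes 2-designs on both sides of every displaced rotation (App. D, proof of Lemma 3), as does the theorem it imports from Ref. [4]. The assumption cannot simply be dropped. Appending $e^{-i\theta_\nu Z_1}$ to the last gate on qubit 1 leaves that gate a 2-design, yet for $O=\sum_jZ_j$ the loss does not depend on $\theta_\nu$.

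Next, let $s_V$ be the part of $s$ that belongs to $V$. We measure how far the gate moves by

$$\epsilon_V(s_V)=1-\tfrac1{16}\,\mathbb E\,\big|\operatorname{Tr}[V(\theta)^\dagger V(\theta+s)]\big|^2\in[0,1].$$

If one angle of $V$ moves by $h$, then $V(\theta)^\dagger V(\theta+s)$ is conjugate to $e^{-ihH_\nu}$, so $\epsilon_V=\sin^2h$. In general, the zero set $\mathcal Z_V$ of $\epsilon_V$ consists of the *periods* of $V$, the shifts that change it only by a phase.

**Definition 3 (Length of a displacement).** Fix any positive polynomial $q$, and call $V$ *visible* if $C_V\ge1/q(n)$. The length $l(s)$ is given by

$$l(s)^2=\sum_{V\text{ visible}}\operatorname{dist}(s_V,\mathcal Z_V)^2 .$$

For $O=\sum_jZ_j$, every gate is visible. If also the only periods are shifts of the angles by multiples of $\pi$, then $l(s)$ is the Euclidean length of $s$ with its entries reduced modulo $\pi$.

Periods must be discounted because they do not change $f$. Visibility excludes gates that cannot influence the measurement, and observables with exponentially small coefficients. Ref. [1] uses both conventions: it takes the squared sine of some step, and the sum of $c_i^2$ over the forward light cone, to be at least inverse-polynomial.

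Terms that only partly overlap $\mathcal L_V$ cannot be counted in $C_V$. To see this, take $D=1$, gates on $(1,2)$ and $(3,4)$, and $O=Z_2Z_3$. If the marginal on these four qubits is $(\mathbb 1+\frac14\sum_{j\le4}Z_j)/16$, then each of them is far from maximally mixed, but $f\equiv0$.

## 4 Entanglement and local Pauli weight

For a set $\Lambda$ of qubits, let $\mathcal I_\Lambda(\psi)=\|\psi_\Lambda-\mathbb 1/2^{|\Lambda|}\|_1$, where $\psi_\Lambda$ is the marginal on $\Lambda$. Let $S_{\rm vN}$ be the von Neumann entropy in bits. Ref. [1] gives two definitions of an area law, and we allow either.

**Definition 4 (Volume and area laws).** The state $\psi$ obeys a *volume law* on $\Lambda$ if $\mathcal I_\Lambda(\psi)$ is exponentially small in $n$. It obeys an *area law* on $\Lambda$ if $\mathcal I_\Lambda(\psi)$ or $|\Lambda|-S_{\rm vN}(\psi_\Lambda)$ is in $\Omega(1/\operatorname{poly}(n))$.

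This area law is much weaker than the one of many-body physics [14]. Our proof sees it through a single quantity.

**Definition 5 (Local Pauli weight).** For a Hermitian operator $X$ whose partial trace onto a set $S$ is $X_S$, let

$$w_S(X)=\sum_{P\ne\mathbb 1,\ \operatorname{supp}P\subseteq S}\operatorname{Tr}[PX]^2=2^{|S|}\operatorname{Tr}[X_S^2]-\operatorname{Tr}[X]^2, \tag{2}$$

where the sum runs over Pauli strings.

For the observable, $w_{\mathcal L_V}(2^{-n}O)=C_V$. For the state,

$$w_\Lambda(\psi)\ge\mathcal I_\Lambda(\psi)^2,\qquad w_\Lambda(\psi)\ge(\ln2)\big(|\Lambda|-S_{\rm vN}(\psi_\Lambda)\big). \tag{3}$$

The first inequality is Cauchy–Schwarz, since $w_\Lambda(\psi)=2^{|\Lambda|}\|\psi_\Lambda-\mathbb 1/2^{|\Lambda|}\|_2^2$. The second follows from $S_{\rm vN}(\psi_\Lambda)\ge-\log_2\operatorname{Tr}[\psi_\Lambda^2]$ and $\ln(1+w)\le w$.

The weight $w_S$ increases with $S$. An area law on any subset of $\Lambda$ therefore gives $w_\Lambda(\psi)\in\Omega(1/\operatorname{poly}(n))$.

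## 5 HEA and the entanglement of the input

### 5.1 HEA with volume-law inputs

For completeness we include the negative half of the dichotomy.

**Theorem 1 (Concentration; Theorem 1 of Ref. [1]).** *Suppose each $P_i$ acts on at most $k$ qubits, and let $\Lambda_i=\operatorname{supp}(U(\theta)^\dagger P_iU(\theta))$. For every $\theta$,*

$$|f(\theta)-c_0|\le\sum_i|c_i|\,\mathcal I_{\Lambda_i}(\psi),\qquad|\Lambda_i|\le2Dk,\qquad\sum_i|c_i|\le(3n)^k\|O\|_\infty .$$

The proof is in App. A.

### 5.2 HEA with area-law inputs

#### 5.2.1 A two-qubit example

Suppose the circuit is a single gate $V$ on two qubits. Let $x\in\mathbb R^{15}$ list the Pauli expectations of $\psi$, and let $y\in\mathbb R^{15}$ list the coefficients $c_i$. Then $f=c_0+y^TRx$, where $R$ is the rotation of $\mathbb R^{15}$ induced by $V$. For a flanked displacement, Eq. (12) below gives

$$\operatorname{Var}[f(\theta+s)-f(\theta)]=\tfrac{32}{225}\,\epsilon_V\,|x|^2\,|y|^2 . \tag{4}$$

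The variance is a product of three factors: how far the gate moves, the weight of the state, and the weight of the observable. We will show that the same product is a lower bound in general, up to a factor exponential in the depth.

The example also shows why we avoid single-angle increments. Let $V$ consist of $m$ rotations, with independent uniformly random Clifford gates before, between and after them. Take $\psi=|00\rangle\langle00|$ and $O=Z_1$, and displace the angles by $\pi/4$ one at a time. By Eq. (4), each increment has variance $16/75$. Their sum is at most 2 in absolute value, so they cannot be uncorrelated once $m\ge19$.

#### 5.2.2 Formal statements

**Theorem 2 (Anti-concentration; Theorem 2 of Ref. [1]).** *Consider a HEA of depth $D\in\mathcal O(\log n)$ whose gates are 2-designs. Suppose that the input obeys an area law, uniformly, on the backward light cones of the visible gates. Then every flanked displacement $s$ with $l(s)\in\Omega(1/\operatorname{poly}(n))$ satisfies*

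$$\operatorname{Var}[f(\theta+s)-f(\theta)]\in\Omega\!\left(\frac1{\operatorname{poly}(n)}\right).$$

Ref. [1] also asks that $O$ have polynomially many terms, each on at most two neighboring qubits, and that $\sum_ic_i^2$ be polynomially bounded. We do not need these assumptions. The theorem follows from an explicit inequality.

**Theorem 3 (One-gate bound).** *Consider a HEA of any depth $D$ whose gates are 2-designs, with any input and any observable. Let $s$ be flanked in a gate $V$, and arbitrary in all other gates. Then*

$$\operatorname{Var}[f(\theta+s)-f(\theta)]\ \ge\ 25^{-D}\,\epsilon_V(s_V)\;w_{\Lambda_V}(\psi)\;C_V . \tag{5}$$

A gradient bound of the kind proved in Ref. [4], which was an input to Ref. [1], now comes out as a consequence.

**Proposition 1 (No barren plateau).** *In the setting of Theorem 3, suppose that the rotation with angle $\theta_\nu$ has a 2-design on each side of it within $V$. Then $\operatorname{Var}[\partial_\nu f]\ge25^{-D}\,w_{\Lambda_V}(\psi)\,C_V$.*

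These three statements are proved in App. B.

## 6 Discussion and conclusions

Each hypothesis of the anti-concentration theorem controls one factor in Eq. (5). Shallowness controls $25^{-D}$, the separation of the two points controls $\epsilon_V$, the area law controls $w_{\Lambda_V}(\psi)$, and the local terms of the observable supply $C_V$.

The brickwork geometry enters only through Eq. (1). For any arrangement of independent two-qubit 2-designs that touches every qubit, the same proof gives Eq. (5) with $\frac1{16}5^{4-|\Lambda_V|-|\mathcal L_V|}$ in place of $25^{-D}$. As in Ref. [1], the result concerns exact 2-designs and a random base point. It does not address the convergence of an optimizer.

## Appendix A: Proof of Theorem 1

This is the argument of Ref. [1], without its decomposition into clusters. The operator $U^\dagger P_iU$ is traceless, has norm 1, and is supported on $\Lambda_i$. Hölder's inequality gives $|\operatorname{Tr}[\psi\,U^\dagger P_iU]|\le\mathcal I_{\Lambda_i}(\psi)$, and summing over $i$ gives the first claim.

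The same operator is a product of at most $k$ conjugated single-qubit Pauli operators. Each is supported on at most $2D$ qubits, which gives the second claim. Finally, $|c_i|\le\|O\|_\infty$, and at most $(3n)^k$ non-identity strings have weight at most $k$. ∎

## Appendix B: Proof of Theorems 2 and 3 and Proposition 1

### B.1 Notation and two lemmas

Let $\sigma_1,\dots,\sigma_{15}$ be the non-identity Pauli operators on a pair $p$ of qubits. A gate $G$ on $p$ defines the real orthogonal matrix $R(G)_{ab}=\frac14\operatorname{Tr}[\sigma_aG\sigma_bG^\dagger]$. The map $R$ is the adjoint representation, which is irreducible and has character $\operatorname{Tr}R(G)=|\operatorname{Tr}G|^2-1$. If $G$ is a 2-design, Schur orthogonality gives

$$\mathbb E\,R(G)_{ab}=0,\qquad\mathbb E\,R(G)_{ab}R(G)_{cd}=\tfrac1{15}\delta_{ac}\delta_{bd}. \tag{6}$$

For a Pauli string $Q$ on the qubits outside $p$, define $v_Q(X)\in\mathbb R^{15}$ by $v_Q(X)_a=\operatorname{Tr}[(\sigma_a\otimes Q)X]$. Conjugating $X$ by $G$ leaves $\operatorname{Tr}[(\mathbb 1\otimes Q)X]$ unchanged, and

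$$v_Q(GXG^\dagger)=R(G)\,v_Q(X). \tag{7}$$

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm. The following lemmas are proved in App. C.

**Lemma 1.** *Let $G$ be a 2-design on a pair $p$, and let $X$ be a fixed Hermitian operator. If $p\subseteq S$ or $p\cap S=\emptyset$, then $w_S(GXG^\dagger)=w_S(X)$. Otherwise,*

$$\mathbb E\,w_S(GXG^\dagger)\ge\tfrac15\,w_{S\cup p}(X).$$

**Lemma 2.** *Let $s$ be flanked in $V$, and put $R=R(V(\theta))$ and $R'=R(V(\theta+s))$. For any fixed real $15\times15$ matrices $M$ and $M'$,*

$$\operatorname{Var}\big[\langle M',R'\rangle-\langle M,R\rangle\big]\ge\tfrac1{16}\,\epsilon_V\,\|M\|^2 .$$

### B.2 Proof of Theorem 3

Order the gates layer by layer, and write $U(\theta)=U_+VU_-$, with $V$ acting on the pair $p$. Set

$$X=U_-\psi\,U_-^\dagger,\qquad Y=2^{-n}\,U_+^\dagger O\,U_+ .$$

These two random operators are independent.

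*Step 1: isolate the gate.* Expand $f=2^n\operatorname{Tr}[VXV^\dagger Y]$ in Pauli strings. By Eq. (7),

$$f(\theta)=b+\langle M,R\rangle,\qquad M=\sum_Qv_Q(Y)\,v_Q(X)^T,$$

where the number $b$ and the matrix $M$ depend only on the other gates. In the same way, $f(\theta+s)=b'+\langle M',R'\rangle$.

Condition on all the randomness outside $V$. This fixes $b$, $b'$, $M$ and $M'$. The law of total variance and Lemma 2 then give

$$\operatorname{Var}[f(\theta+s)-f(\theta)]\ge\tfrac1{16}\,\epsilon_V\,\mathbb E\|M\|^2 . \tag{8}$$

*Step 2: separate the state from the observable.* By independence,

$$\mathbb E\|M\|^2=\sum_{Q,Q'}\mathbb E[v_Q(X)\cdot v_{Q'}(X)]\ \mathbb E[v_Q(Y)\cdot v_{Q'}(Y)] .$$

Suppose $Q$ and $Q'$ differ at a qubit $j\notin p$. Choose a Pauli operator $\tau$ on $j$ that commutes with exactly one of them.

If some gate of $U_-$ touches $j$, replace the last such gate $G$ by $\tau G$. This is again a 2-design, so $\mathbb E[v_Q(X)\cdot v_{Q'}(X)]$ is unchanged. But $X$ becomes $\tau X\tau$, so this expectation also changes sign, and hence vanishes. If no gate of $U_-$ touches $j$, then some gate of $U_+$ does. Replacing the first such gate $G$ by $G\tau$ shows in the same way that the factor containing $Y$ vanishes.

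Only the terms with $Q=Q'$ remain, and they are nonnegative. Keeping $Q=\mathbb 1$ gives

$$\mathbb E\|M\|^2\ge\mathbb E\,w_p(X)\cdot\mathbb E\,w_p(Y). \tag{9}$$

*Step 3: follow the two light cones.* Start from $S=p$ and remove the gates of $U_-$ from $X$, latest first. At each removal apply Lemma 1, conditionally on the remaining gates. The set $S$ grows to $\Lambda_V$, and each added qubit costs a factor of 5. Do the same for $Y$ with the adjoints of the gates of $U_+$, earliest first. This gives

$$\mathbb E\,w_p(X)\ge5^{2-|\Lambda_V|}\,w_{\Lambda_V}(\psi),\qquad\mathbb E\,w_p(Y)\ge5^{2-|\mathcal L_V|}\,C_V . \tag{10}$$

Combining Eqs. (8)–(10) proves Eq. (5), since $\frac1{16}5^{4-|\Lambda_V|-|\mathcal L_V|}\ge25^{-D}$ by Eq. (1). ∎

### B.3 Proof of Theorem 2

It remains to compare $\epsilon_V$ with the distance between angles. For a single displaced angle we saw that $\epsilon_V=\sin^2h$. The next lemma, proved in App. C, covers several displaced angles in the same gate.

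**Lemma 3.** *For each parametrized gate $V$ there is a constant $\kappa>0$ such that $\epsilon_V(u)\ge\kappa\operatorname{dist}(u,\mathcal Z_V)^2$ for all $u$.*

The list of gates is finite, so one $\kappa$ serves for all of them. The circuit has at most $nD$ gates, so some visible gate satisfies $\operatorname{dist}(s_V,\mathcal Z_V)^2\ge l(s)^2/(nD)$. For this gate, Theorem 3 gives

$$\operatorname{Var}[f(\theta+s)-f(\theta)]\ge\frac{\kappa\;l(s)^2\;w_{\Lambda_V}(\psi)}{25^D\,nD\,q(n)} .$$

The numerator is in $\Omega(1/\operatorname{poly}(n))$ by the hypotheses and Eq. (3). The denominator is polynomially bounded because $D\in\mathcal O(\log n)$. ∎

### B.4 Proof of Proposition 1

Displace only $\theta_\nu$, by $h$, so that $\epsilon_V=\sin^2h$. Divide Eq. (5) by $h^2$ and let $h\to0$. The difference quotients converge uniformly to $\partial_\nu f$, so their variances converge too. ∎

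## Appendix C: Proofs of the lemmas

**Proof of Lemma 1.** In the first two cases $X_S$ is conjugated by a unitary or left unchanged, so the claim follows from Eq. (2).

Otherwise exactly one qubit of $p$ lies in $S$. Group the strings supported in $S\cup p$ by their part $Q$ outside $p$. The string $\mathbb 1\otimes Q$ contributes equally to $w_{S\cup p}(X)$ and to $w_S(GXG^\dagger)$. The fifteen strings $\sigma_a\otimes Q$ together contribute $|v_Q(X)|^2$ to $w_{S\cup p}(X)$. By Eqs. (6) and (7), each of them has mean squared coefficient $|v_Q(X)|^2/15$ after the gate. Three of the fifteen are supported in $S$, so they contribute $|v_Q(X)|^2/5$ to $\mathbb E\,w_S(GXG^\dagger)$. Summing over $Q$ proves the claim. ∎

**Proof of Lemma 2.** We have $R=R(A)R(W)R(B)$ and $R'=R(A)R(W')R(B)$, and both have mean zero. Applying Eq. (6) to $A$ and to $B$ gives

$$\mathbb E\,R_{ab}R'_{cd}=\frac{\lambda}{15}\,\delta_{ac}\delta_{bd},\qquad\lambda=\frac{\mathbb E\operatorname{Tr}R(W^\dagger W')}{15}=1-\frac{16}{15}\,\epsilon_V . \tag{11}$$

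The same computation with two copies of $R$, or two copies of $R'$, gives 1 in place of $\lambda$. The variance in the lemma therefore equals

$$\frac{\|M\|^2+\|M'\|^2-2\lambda\langle M,M'\rangle}{15}=\frac{\|M'-\lambda M\|^2+(1-\lambda^2)\|M\|^2}{15}. \tag{12}$$

Drop the first square. Since $1-\lambda=\frac{16}{15}\epsilon_V$ and $1+\lambda\ge\frac{14}{15}$, we have $(1-\lambda^2)/15\ge\epsilon_V/16$. ∎

**Proof of Lemma 3.** Let $V$ have $r$ angles. The character formula gives

$$32\,\epsilon_V(u)=\mathbb E\|R(V(\theta+u))-R(V(\theta))\|^2 .$$

The entries of $R(V(\theta))$ lie in the span of the functions $e^{2ik\cdot\theta}$ with $k\in\{0,\pm1\}^r$. All norms on this finite-dimensional space are equivalent, so we may take the angles uniform on $[0,2\pi)$ at the cost of a constant factor. Parseval's identity then gives

$$\epsilon_V(u)=\sum_{k\in K}a_k\sin^2(k\cdot u)$$

for some $K\subseteq\{0,\pm1\}^r$ and constants $a_k>0$. Thus $\mathcal Z_V$ is a closed group containing $\pi\mathbb Z^r$ and $K^\perp$, and $\epsilon_V$ is invariant under it.

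We may therefore assume $|u|=\operatorname{dist}(u,\mathcal Z_V)$. Such vectors form a compact subset of $\operatorname{span}K$ that meets $\mathcal Z_V$ only at 0. Near 0 we have $\epsilon_V(u)\ge\frac4{\pi^2}\sum_ka_k(k\cdot u)^2$, and this form is positive definite on $\operatorname{span}K$. Outside a neighborhood of 0, the ratio $\epsilon_V(u)/|u|^2$ is continuous and positive on a compact set, so it has a positive minimum. ∎
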